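# Differentially Private Secure Multiplication with a Malicious Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the private multiplication of two real inputs on $\mathsf N$ nodes, where at most $\mathsf T$ nodes collude, $\mathsf E$ nodes are erased and $\mathsf A$ nodes are adversarial. Hu and Cadambe gave a differentially private scheme for $\mathsf N\ge \mathsf T+\mathsf E+2\mathsf A+1$. Their privacy guarantee limits collusion to $\mathsf T$ nodes, whereas their adversaries may use every share. This paper asks what accuracy is possible when the adversaries obey the same collusion limit. We characterize the optimal mean squared error, over all additive noises and all decoders, whenever the number $\mathsf H=\mathsf N-\mathsf E-\mathsf A$ of honest responses is at least $\max\{\mathsf T+1,3\}$. The optimum is independent of the privacy parameter and depends on the node counts only through $\mathsf L=\lfloor(\mathsf N-\mathsf E)/\mathsf H\rfloor$. It is zero under an honest majority. Under a malicious majority of any size, it lies below the variance of the product by $\Theta(1/\mathsf L^2)$. For binary inputs we evaluate it exactly for $\mathsf L\le3$.

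## I. Introduction

In secure multiplication, two inputs are shared among $\mathsf N$ nodes, each node multiplies its two shares, and a decoder estimates the product. Shamir's secret sharing [4], as used in the BGW protocol [5], protects the inputs from $\mathsf T$ colluding nodes. It recovers the product despite $\mathsf E$ erasures and $\mathsf A$ errors when $\mathsf N\ge2\mathsf T+\mathsf E+2\mathsf A+1$.

Over the reals, fewer nodes suffice if privacy is measured by differential privacy (DP) and accuracy by the mean squared error. Cadambe, Devulapalli, Jeong and Calmon [2] found the optimal trade-off for linear decoders when $\mathsf T<\mathsf N\le2\mathsf T$. Hu and Cadambe [1] attained the same positive error with erasures and adversaries, provided that $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$.

The model of [1] contains two different opponents. The one attacking privacy sees $\mathsf T$ shares. The one attacking accuracy chooses its errors after seeing the inputs and all the noise. Yet if no more than $\mathsf T$ nodes pool their data, a cheating node cannot know this much, however many other nodes are cheating. What accuracy is possible when the collusion limit applies to both opponents?

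We answer this question when more than $\mathsf T$, and at least three, honest nodes respond. The problem turns out to be equivalent to estimating the product from a list of $\mathsf L$ candidate input pairs. One candidate is correct, and the others are chosen without knowledge of the inputs. There are two consequences.

- For $\mathsf T\ge2$, the error can be made arbitrarily small if and only if $\mathsf N\ge\mathsf E+\mathsf A+\max\{\mathsf T,\mathsf A\}+1$.
- Estimation remains possible when most nodes cheat. The best improvement over the trivial estimate decays as the square of the honest fraction.

The second consequence needs both the collusion limit and a new code. For symmetric inputs, an all-seeing malicious majority makes every scheme useless. A code with symmetric noise, such as the polynomial code of [1], is defeated even by nodes that merely negate their own outputs.

*Related works:* The trade-off of [2] is extended to more multiplicands in [3], with linear decoders and no adversaries. For a stored secret, Rabin and Ben-Or [6] showed that authentication reduces an error to an erasure under an honest majority. There a node returns its whole share, whereas here it returns one real product of two independently dealt shares. Our pairwise check follows the identifiable secret sharing of Ishai, Ostrovsky and Seyalioglu [7], and uses symmetric polynomials as in Blom's key distribution [8].

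Tampering by disjoint coalitions is studied in non-malleable secret sharing [9], [10]. Lemma 2 below adapts the idea of Cheraghchi and Guruswami [11] that a random function is a non-malleable extractor. A corrupted majority is handled in [12] by outputting a list, and in the game of coding [13] by assuming a rational adversary and allowing rejection. Our decoder must output one number against a worst-case adversary. The squared-sine weights in Section IV-B are the discrete form of the density of least Fisher information on an interval [14].

*Notations:* Sans-serif letters are system parameters, $[k]=\{1,\dots,k\}$, and $x_{\mathcal S}=(x_i)_{i\in\mathcal S}$. We write $\operatorname{mmse}(U\mid V)=\mathbb E[(U-\mathbb E[U\mid V])^2]$ and set $\operatorname{sgn}0=1$.

## II. System Model and Main Results

### A. System Model

The inputs $A,B\in\mathbb R$ are independent, with known distributions of mean zero and variance $\eta>0$. Node $i\in[\mathsf N]$ stores
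$$\tilde A_i=A+\tilde R_i,\qquad \tilde B_i=B+\tilde S_i,$$
and computes $\tilde C_i=\tilde A_i\tilde B_i$. The noise vectors $\tilde{\mathbf R},\tilde{\mathbf S}$ have mean zero and are independent of each other and of the inputs. A scheme $\mathcal C$ consists of their distributions and a measurable decoder $d:(\mathbb R\cup\{\perp\})^{\mathsf N}\to\mathbb R$.

**Definition 1 ($\mathsf T$-node $\epsilon$-DP).** For every set $\mathcal T$ of $\mathsf T$ nodes, every Borel set $\mathcal D$ and all $|a-a'|\le1$,
$$\mathbb P\big((a+\tilde R_i)_{i\in\mathcal T}\in\mathcal D\big)\le e^\epsilon\,\mathbb P\big((a'+\tilde R_i)_{i\in\mathcal T}\in\mathcal D\big),$$
and the same holds for $\tilde{\mathbf S}$.

This is the model of [1] with the input distributions fixed. We change the adversary as follows.

**Definition 2 (Local attack).** A local attack consists of disjoint sets $\mathcal E,\mathcal A$ with $|\mathcal E|\le\mathsf E$ and $|\mathcal A|\le\mathsf A$, a partition of $[\mathsf N]$ into *coalitions* of at most $\mathsf T$ nodes, and measurable real functions $f_i$. Let $\mathcal P(i)$ be the coalition of node $i$. The decoder receives
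$$Y_i=\begin{cases}\perp,& i\in\mathcal E,\\ f_i\big((\tilde A_j,\tilde B_j)_{j\in\mathcal P(i)}\big),& i\in\mathcal A,\\ \tilde C_i,&\text{otherwise.}\end{cases}$$
Let $\mathtt{MSE}_{\rm loc}(\mathcal C)$ be the supremum of $\mathbb E[(d(\mathbf Y)-AB)^2]$ over local attacks. Let $\mathtt{MSE}^*$ be its infimum over $\mathsf T$-node $\epsilon$-DP schemes.

Nodes outside $\mathcal E\cup\mathcal A$ are called *honest*, although they may disclose their shares to their coalition. A supremum dominates averages, so the adversaries may also share unlimited randomness. Throughout, $1\le\mathsf T\le\mathsf N$ and
$$\mathsf H=\mathsf N-\mathsf E-\mathsf A\ge1,\qquad \mathsf L=\lfloor(\mathsf N-\mathsf E)/\mathsf H\rfloor .$$
The trivial decoder $d=0$ has error $\eta^2$.

The answer is expressed through a problem that involves neither noise nor nodes.

**Definition 3 (Forgery).** A forgery $\varphi$ consists of an index $J\in[\mathsf L]$ and, for each $\ell\in[\mathsf L]$, session numbers $\sigma_\ell,\tau_\ell\in[\mathsf L]$ and reals $\alpha_\ell,\beta_\ell$, with $\alpha_J=\beta_J=0$. Its *list* is $\mathbf Z_\varphi=(\sigma_\ell,\tau_\ell,a_\ell,b_\ell)_{\ell\in[\mathsf L]}$, where
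$$a_\ell=\alpha_\ell+A\,\mathbb 1\{\sigma_\ell=\sigma_J\},\qquad b_\ell=\beta_\ell+B\,\mathbb 1\{\tau_\ell=\tau_J\}.$$
Define $V_{\mathsf L}=\sup\operatorname{mmse}(AB\mid\mathbf Z_\varphi)$, the supremum being over random forgeries independent of $(A,B)$.

Thus entry $J$ is correct, and every other coordinate is either a constant or a shifted input. The estimator is not told $J$.

### B. Main Results

**Theorem 1.** If $\mathsf H\ge\max\{\mathsf T+1,3\}$, then $\mathtt{MSE}^*=V_{\mathsf L}$ for every $\epsilon>0$.

Achievability is proved in Section III and the converse in Section IV-A.

**Theorem 2.** We have $V_1=0$, and for all $\mathsf L$ and all input distributions,
$$\frac{(\mathbb E|AB|)^2}{\mathsf L^2}\;\le\;\eta^2-V_{\mathsf L}\;\le\;\eta^2\min\left\{\frac1{\mathsf L},\frac{\pi^2}{(\mathsf L+1)^2}\right\}.\tag{1}$$
If $A$ and $B$ are uniform on $\{\pm\sqrt\eta\}$, then $V_2=\eta^2/2$ and $V_3=(12-8\sqrt2)\eta^2$.

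The proof is in Section IV-B. The next statement shows what fails outside the setting of Theorem 1. It is proved in Appendix B.

**Proposition 1.**

(a) If $\mathsf H\le\mathsf T$ and $A'$ is an independent copy of $A$, then
$$\mathtt{MSE}^*\ge\tfrac\eta2\,\mathbb E\big[(A-A')^2e^{-\epsilon\lceil|A-A'|\rceil}\big].$$
This bound is positive and tends to $\eta^2$ as $\epsilon\to0$.

(b) Let $\mathsf L\ge2$ and let $A$ be symmetric. Every scheme has error at least $\eta^2$ against the adversary of [1], which sees the inputs and all the noise. If $\tilde{\mathbf R}$ and $-\tilde{\mathbf R}$ have the same law, then also $\mathtt{MSE}_{\rm loc}(\mathcal C)\ge\eta^2$.

**Remark 1.** We have $\mathsf L=1$ exactly when $\mathsf A<\mathsf H$. Hence, for $\mathsf T\ge2$, the three results give
$$\mathtt{MSE}^*=0\iff\mathsf N\ge\mathsf E+\mathsf A+\max\{\mathsf T,\mathsf A\}+1 .$$
If $\mathsf A=\mathsf T$ and $\mathsf E=0$, then $2\mathsf T+1$ nodes suffice. In comparison, [1] uses $3\mathsf T+1$ nodes for a positive error, and Shamir's scheme uses $4\mathsf T+1$. Our decoder is nonlinear, so the converse of [2] does not apply to it.

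**Remark 2.** Take $\mathsf N=12$, $\mathsf E=\mathsf T=2$ and binary inputs. The scheme of [1] requires $\mathsf A\le3$. Against local attacks, the optimal error is $0$ for $\mathsf A\le4$, $\eta^2/2$ for $\mathsf A\in\{5,6\}$, and about $0.686\,\eta^2$ for $\mathsf A=7$.

**Remark 3.** The construction is an existence proof and uses very large noise. As in [1], privacy is required against the nodes and not against the decoder, whose list contains approximations of both inputs. We do not determine $\mathtt{MSE}^*$ when $\mathsf H\le\mathsf T$ or $(\mathsf T,\mathsf H)=(1,2)$, nor the sharp constant in (1).

## III. Proposed Coding Schemes

Assume $\mathsf H\ge\max\{\mathsf T+1,3\}$. The scheme turns every local attack into approximately a random forgery, and then applies the following estimator.

**Lemma 1.** For every $\gamma>0$ there is a continuous real function $g$ on the compact space $([\mathsf L]^2\times[-\infty,\infty]^2)^{\mathsf L}$ such that $\mathbb E[(g(\mathbf Z_\varphi)-AB)^2]\le V_{\mathsf L}+\gamma$ for every forgery $\varphi$.

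The proofs of Lemmas 1 and 2 and of Propositions 2 and 3 are in Appendix A.

### A. Coding Schemes

Fix $\delta>0$, $\epsilon_0\in(0,\epsilon/2]$, a positive multiple $M$ of $\delta$, and a positive integer $n$. Let $\mathcal G=\delta\mathbb Z\cap[-M,M]$, and let $\langle\xi\rangle$ be the point of $\mathcal G$ nearest to $\xi$, with ties broken downward. The set of *colors* is $\mathcal K=\mathcal G\times[n]$, of size $K$. Let $\mathcal W$ be the family of $\mathsf H$-subsets of $[\mathsf N]$, and put $\omega=|\mathcal W|$.

Let $q$ be a large prime. Choose disjoint sets $\Omega_1,\dots,\Omega_{\mathsf N}\subset\mathbb F_q$ of size $Q=\lfloor q/\mathsf N\rfloor$. Asymptotic notation in this section refers to $q\to\infty$ with the preceding parameters fixed, and is uniform over attacks.

*Colorings.* An *edge* is a tuple in $\prod_{i\in W}\Omega_i$ for some $W\in\mathcal W$. A coloring $\chi$ maps edges to $\mathcal K$. Call $x\in\prod_i\Omega_i$ *$\kappa$-monochromatic* if $\chi(x_W)=\kappa$ for all $W\in\mathcal W$. Let $\nu_\kappa$ be the uniform distribution on such $x$.

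A *test* is a map $x\mapsto(\hat x,e)$, where $\hat x_i\in\Omega_i\cup\{\perp\}$ and $e$ lies in a finite set independent of $q$. Its *transcript* is $(e,(z_W)_{W\in\mathcal W})$, where
$$z_W=\begin{cases}\perp,&\hat x_W\text{ contains }\perp,\\ *,&\hat x_W=x_W,\\ \chi(\hat x_W),&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 2.** Fix a family of $\exp(o(Q^{\mathsf H}))$ tests. With probability $1-o(1)$, a uniformly random coloring has both properties below.

(i) For every $\kappa$, every $\mathsf T$-set $\mathcal T$ and every $x_{\mathcal T}$, a fraction $(1+o(1))K^{-\omega}$ of the completions of $x_{\mathcal T}$ is $\kappa$-monochromatic.

(ii) For every test in the family and every two colors $\kappa_1,\kappa_2$, the laws of the transcript under $\nu_{\kappa_1}$ and $\nu_{\kappa_2}$ are $o(1)$ apart in total variation.

The scheme uses two public colorings $\chi,\chi'$, one for each input. They will be fixed in Proposition 3.

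*Tokens.* A *token* of node $i$ is a pair $m=(x,h)$, where $x\in\Omega_i$ and $h$ is a polynomial over $\mathbb F_q$ of degree at most $\mathsf T$. Assign primes $u(i,m)$ and $v(i,m)$ to all nodes and tokens, with no prime used twice. For a scale $\Lambda$, put
$$F_{i,m,m'}(\xi,\xi')=\big(\xi+\Lambda u(i,m)\big)\big(\xi'+\Lambda v(i,m')\big),\qquad\mathcal B=[-M,M]^2 .$$
Given $q$, choose $\Lambda$ so large that:

- **(P1)** For each $i$, the sets $F_{i,m,m'}(\mathcal B)$ are pairwise disjoint.
- **(P2)** Two level sets belonging to different triples $(i,m,m')$ have at most one common point in $\mathcal B$.

Property (P1) holds because $\Lambda^{-2}F_{i,m,m'}\to uv$ uniformly on $\mathcal B$, and these products are distinct. For (P2), suppose two points of $\mathcal B$ with midpoint $(\bar\xi,\bar\xi')$ lie on one level set. Their difference is then orthogonal to $(\bar\xi'+\Lambda v,\ \bar\xi+\Lambda u)$. Different triples have different ratios $u/v$, so for large $\Lambda$ their two vectors are linearly independent and the difference is zero.

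*Encoding.* The noise for $A$ is generated in four steps.

1. Draw $R$ with density $\frac{\epsilon_0}2e^{-\epsilon_0|r|}$ and a uniform tag $t\in[n]$. Put $\kappa=(\langle R\rangle,t)$.
2. Draw $x\sim\nu_\kappa$.
3. Draw a uniform symmetric bivariate polynomial $G$ over $\mathbb F_q$, of degree at most $\mathsf T$ in each variable. Put $m_i=(x_i,G(x_i,\cdot))$.
4. Set $\tilde R_i=R+\Lambda u(i,m_i)$.

The noise for $B$ is generated independently in the same way, using $\chi'$ and $v$. Its variables are denoted $S,t',\kappa',x',G',m_i'$. With
$$X=A+R,\qquad X'=B+S,\qquad P_0=(X,X'),$$
node $i$ computes $\tilde C_i=F_{i,m_i,m_i'}(P_0)$. The noise will be centered in Section III-D.

The magnitude of $\tilde C_i$ identifies the node's tokens, and its exact value gives a curve through $P_0$. Any $\mathsf H$ honest outputs therefore reveal the masked inputs $P_0$. Through the colorings, they also reveal the rounded masks.

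### B. Differential Privacy Analysis

The shares of $A$ held by a $\mathsf T$-set $\mathcal T$ are a function of $(X,x_{\mathcal T},G)$, and $G$ is independent of the other two. By Lemma 2(i), the density of $(X,x_{\mathcal T})$ given $A=a$ is
$$\tfrac{\epsilon_0}2e^{-\epsilon_0|X-a|}\,(1+o(1))\,Q^{-\mathsf T},$$
uniformly in all arguments. Changing $a$ by at most one changes this density by a factor of at most $e^{\epsilon_0}(1+o(1))\le e^\epsilon$. The same argument applies to $B$.

### C. Error Correction Methods

Call tokens $(x,h)$ and $(\tilde x,\tilde h)$ of two nodes *compatible* if $h(\tilde x)=\tilde h(x)$. True tokens for the same input are compatible, because $G$ and $G'$ are symmetric.

**Algorithm 1 (Decoder).**

1. Retain the first $\mathsf N-\mathsf E$ non-erased nodes. At least $\mathsf H$ of them are honest.
2. If a retained $Y_i$ lies in some $F_{i,m,m'}(\mathcal B)$, *parse* it. That is, record the tokens $m,m'$, their first components $\hat x_i,\hat x_i'$, and the curve $\Gamma_i=\{P\in\mathcal B:F_{i,m,m'}(P)=Y_i\}$. For all other nodes put $\hat x_i=\hat x_i'=\perp$.
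3. Call $W\in\mathcal W$ a *witness* if its nodes are parsed, their tokens are pairwise compatible for each input, and their curves have a common point $P_W$. Its *claim* is $(P_W,\chi(\hat x_W),\chi'(\hat x'_W))$.
4. Call a witness *clean* if every witness that meets it has the same claim. List the distinct claims of clean witnesses, in order of first occurrence under a fixed ordering of $\mathcal W$. Repeat the first claim until there are $\mathsf L$ entries. If there is no clean witness, output $0$.
5. Write the $\ell$-th claim as $((\xi_\ell,\xi_\ell'),(r_\ell,t_\ell),(r_\ell',t_\ell'))$. Put $\hat a_\ell=\langle\xi_\ell\rangle-r_\ell$ and $\hat b_\ell=\langle\xi'_\ell\rangle-r'_\ell$. Let $\sigma_\ell$ be the least index with the same first color as $\ell$, and $\tau_\ell$ the least index with the same second color.
6. Output $g\big((\sigma_\ell,\tau_\ell,\hat a_\ell,\hat b_\ell)_{\ell\in[\mathsf L]}\big)$.

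Parsing is unambiguous by (P1), and $P_W$ is unique by (P2). Clean witnesses with different claims are disjoint, so Step 4 finds at most $\mathsf L$ claims.

The first proposition shows that an honest node cannot be used to support a false claim.

**Proposition 2.** Let both colorings satisfy Lemma 2(i). Condition on any values of $(A,B,R,S,t,t')$ with $P_0\in\mathcal B$. With probability $1-o(1)$, every witness containing an honest node reports only true tokens and has point $P_0$.

The second shows that false claims carry no information about the masks. Let $\Theta$ consist of:

- the set of witnesses;
- the set of pairs of witnesses whose points coincide;
- the coordinatewise rounded points $\langle P_W\rangle$;
- the symbols $z_W$ of (2), and their analogues $z'_W$ for the input $B$.

**Proposition 3.** For large $q$ there are colorings $\chi,\chi'$ satisfying Lemma 2(i) with the following property. For every local attack there is a probability kernel $\Pi$ such that the law of $\Theta$ given $(A,B,R,S,t,t')$ is uniformly within $o(1)$ of $\Pi(\cdot\mid X,X')$ in total variation.

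### D. Accuracy Analysis

Fix a local attack and a set $W_0$ of $\mathsf H$ retained honest nodes.

We first associate a forgery $\varphi(\Theta)$ with $\Theta$. Run Step 4, and compute the session numbers of Step 5, using $z_W,z'_W$ as the colors and treating $*$ as a new color. This requires only $\Theta$. If $W_0$ is a clean witness with $z_{W_0}=z'_{W_0}=*$, let $J$ be the first index of its claim and put
$$\alpha_\ell=\begin{cases}\langle\xi_\ell\rangle-\langle\xi_J\rangle,&\sigma_\ell=\sigma_J,\\ \langle\xi_\ell\rangle-r_\ell,&\sigma_\ell\ne\sigma_J.\end{cases}$$
Define $\beta_\ell$ in the same way. In all other cases let $\varphi(\Theta)$ be a fixed forgery.

The total variation distance between $R$ and $a+R$ is at most $\epsilon_0|a|/2$. By Proposition 3, we can therefore couple $\Theta$ with a variable $\Theta^\circ$ that is independent of $(A,B,t,t')$ and satisfies
$$\mathbb P(\Theta\ne\Theta^\circ)\le\epsilon_0\sqrt\eta+o(1).$$

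Consider the event that all of the following hold:

- $\Theta=\Theta^\circ$;
- no symbol $z_W$ of $\Theta^\circ$ has tag $t$, and no $z'_W$ has tag $t'$;
- $|R|,|S|,|X|,|X'|\le M$;
- the conclusion of Proposition 2 holds.

Its complement has probability at most
$$p=\epsilon_0\sqrt\eta+\frac{2\omega}n+\mathbb P\big(\max\{|R|,|S|,|X|,|X'|\}>M\big)+o(1).$$

On this event $W_0$ is a clean witness with claim $(P_0,\kappa,\kappa')$. Replacing $*$ by the true color creates no new equalities between colors. Hence the decoder's ordering and session numbers agree with those of $\varphi(\Theta^\circ)$.

If $\sigma_\ell\ne\sigma_J$, then $\hat a_\ell=\alpha_\ell$. If $\sigma_\ell=\sigma_J$, then $\hat a_\ell=\alpha_\ell+\langle X\rangle-\langle R\rangle$, which is within $\delta$ of $\alpha_\ell+A$. The same holds for $\hat b_\ell$. Thus the decoder's list is coordinatewise within $\delta$ of $\mathbf Z_{\varphi(\Theta^\circ)}$.

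Let $\Delta(\delta)$ be the largest change in $g$ under such a perturbation. It tends to zero with $\delta$ by uniform continuity. Since $\varphi(\Theta^\circ)$ is independent of $(A,B)$, Lemma 1 and Minkowski's inequality give
$$\sqrt{\mathtt{MSE}_{\rm loc}(\mathcal C)}\le\sqrt{V_{\mathsf L}+\gamma}+\Delta(\delta)+2\|g\|_\infty\sqrt p.\tag{3}$$

To center the noise, add the constant vector $-\mathbb E[\tilde{\mathbf R}]/\rho$ to $\tilde{\mathbf R}$ with probability $\rho$, independently of everything else. Do the same for $\tilde{\mathbf S}$. This is post-processing, so privacy is preserved, and $p$ increases by at most $2\rho$.

Now choose $\gamma,\delta,\epsilon_0,\rho$ small, then $M,n$ large, then $q$ large. Inequality (3) yields $\mathtt{MSE}^*\le V_{\mathsf L}$. ∎

## IV. Converse and Evaluation of the Optimal Error

### A. Converse for Theorem 1

Fix any scheme and any random forgery $\varphi$. Erase $\mathsf E$ nodes, and choose disjoint groups $\mathcal H_1,\dots,\mathcal H_{\mathsf L}$ of size $\mathsf H$ among the rest. Group $\mathcal H_J$ is honest. The other $\mathsf A$ non-erased nodes are adversarial, and those outside all groups send $0$.

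The adversaries agree on $\varphi$ and on independent copies $\mathbf R^{(s)}$, $s\neq\sigma_J$, and $\mathbf S^{(s)}$, $s\ne\tau_J$, of the two noise vectors. Write $\mathbf R^{(\sigma_J)}=\tilde{\mathbf R}$ and $\mathbf S^{(\tau_J)}=\tilde{\mathbf S}$. Node $i\in\mathcal H_\ell$ sends
$$Y_i=\big(a_\ell+R_i^{(\sigma_\ell)}\big)\big(b_\ell+S_i^{(\tau_\ell)}\big).\tag{4}$$

The first factor equals $\tilde A_i+\alpha_\ell$ if $\sigma_\ell=\sigma_J$, and is known in advance otherwise. The second factor is similar. So this is a mixture of local attacks with singleton coalitions, and (4) is the correct output on $\mathcal H_J$.

Given $(\varphi,A,B)$, the vectors $\mathbf R^{(s)},\mathbf S^{(s)}$ are independent and have the scheme's noise laws. The conditional law of $\mathbf Y$ therefore depends only on $\mathbf Z_\varphi$. It follows that
$$\mathtt{MSE}_{\rm loc}(\mathcal C)\ge\operatorname{mmse}(AB\mid\mathbf Y)\ge\operatorname{mmse}(AB\mid\mathbf Z_\varphi).$$
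Taking the supremum over random forgeries completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

For $\mathsf L=1$ the list contains $(A,B)$, so $V_1=0$.

*An estimator.* Put $U=\sum_\ell\operatorname{sgn}(a_\ell)\operatorname{sgn}(b_\ell)$ and $c=\mathbb E|AB|$. For a fixed forgery, $\operatorname{sgn}a_\ell$ is a nondecreasing function of $A$, so $\mathbb E[A\operatorname{sgn}a_\ell]\ge0$. The same holds for $B$.

By independence, every term of $U$ has nonnegative correlation with $AB$, and term $J$ contributes $c$. Since $|U|\le\mathsf L$,
$$\mathbb E\big[(cU/\mathsf L^2-AB)^2\big]\le\eta^2-2c^2/\mathsf L^2+c^2/\mathsf L^2 .$$
This proves the left inequality in (1).

*A forgery.* Independent copies of $(A,B)$ as false entries would leave an improvement of $\eta^2/\mathsf L$. The adversaries do better by correlating the signs of the false products.

Let $C=AB$, with positive and negative parts $C_\pm$, and put $\mu=\mathbb EC_+=\mathbb EC_->0$. Let $\lambda_\pm$ be the law of $(A,B)$ reweighted by $C_\pm/\mu$. Let $w_0,\dots,w_{\mathsf L-1}$ be a positive probability vector with $w_k=w_{\mathsf L-1-k}$, and set $w_{-1}=w_{\mathsf L}=0$.

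Take $J$ uniform and $\sigma_\ell=\tau_\ell=\ell$. Draw $k\sim w$ and a uniform $k$-subset of $[\mathsf L]\setminus\{J\}$. Draw the false entries independently, from $\lambda_+$ on this subset and from $\lambda_-$ elsewhere.

A list containing a zero product has $\mathbb E[C\mid\mathbf Z_\varphi]=0$. For any other list, put $y_\ell=|a_\ell b_\ell|$. Let $\mathcal S$ be the set of entries with positive product, and let $s=|\mathcal S|$. Let $\lambda^{(s)}$ be the law of a list with a uniform $s$-subset of entries drawn from $\lambda_+$ and the rest from $\lambda_-$.

With respect to $\lambda^{(s)}$, the joint density of the list and the event $J=j$ is
$$\frac{\mu\,w_{s-1}}{s\,y_j}\quad(j\in\mathcal S),\qquad\frac{\mu\,w_s}{(\mathsf L-s)\,y_j}\quad(j\notin\mathcal S).$$
Write $\operatorname{avg}$ for the arithmetic mean, taken to be zero over the empty set. The list then has density $\mu D$, where
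$$D=w_{s-1}\operatorname{avg}_{\mathcal S}(1/y)+w_s\operatorname{avg}_{\mathcal S^c}(1/y),\qquad\text{and}\qquad\mathbb E[C\mid\mathbf Z_\varphi]=\frac{w_{s-1}-w_s}{D}.$$

The Cauchy–Schwarz inequality gives
$$(w_{s-1}+w_s)^2\le D\,\big(w_{s-1}\operatorname{avg}_{\mathcal S}y+w_s\operatorname{avg}_{\mathcal S^c}y\big).$$
The mean of $y$ under $\lambda_\pm$ is $\mathbb E[C_\pm^2]/\mu$. Hence
$$\eta^2-V_{\mathsf L}\le\mathbb E\big[\mathbb E[C\mid\mathbf Z_\varphi]^2\big]\le\sum_{s=0}^{\mathsf L}\frac{(w_{s-1}-w_s)^2}{(w_{s-1}+w_s)^2}\big(w_{s-1}\mathbb E[C_+^2]+w_s\mathbb E[C_-^2]\big).$$
Averaging the terms $s$ and $\mathsf L-s$ gives
$$\eta^2-V_{\mathsf L}\le\frac{\eta^2}2\sum_{s=0}^{\mathsf L}\frac{(w_{s-1}-w_s)^2}{w_{s-1}+w_s}.\tag{5}$$

Uniform $w$ makes the right side $\eta^2/\mathsf L$. Next take $w_k=\psi_k^2$, with $\psi_k=\sqrt{2/(\mathsf L+1)}\,\sin\frac{\pi(k+1)}{\mathsf L+1}$. The right side of (5) is then at most
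$$\eta^2\sum_{s=0}^{\mathsf L}(\psi_{s-1}-\psi_s)^2=4\eta^2\sin^2\frac{\pi}{2(\mathsf L+1)}\le\frac{\pi^2\eta^2}{(\mathsf L+1)^2}.$$
This completes the proof of (1).

*Binary inputs.* Normalize $\eta=1$, and put $v_2=1/2$ and $v_3=12-8\sqrt2$. Inequality (5) gives $V_2\ge v_2$ with uniform $w$. It gives $V_3\ge v_3$ with $w=(\theta,1-2\theta,\theta)$ and $\theta=1-1/\sqrt2$.

For the reverse inequalities, use the estimator $f(U)$. Here $f$ is odd, $f(\mathsf L)=1$, and $f(1)=3-2\sqrt2$ when $\mathsf L=3$. This $f$ is increasing on $\{-\mathsf L,-\mathsf L+2,\dots,\mathsf L\}$, and direct substitution gives
$$\tfrac12\big[(1+f(j))^2+(1-f(j+2))^2\big]=v_{\mathsf L},\qquad j=-\mathsf L,-\mathsf L+2,\dots,\mathsf L-2.\tag{6}$$

For a fixed forgery, each $\operatorname{sgn}a_\ell$ is either constant or equal to $A$, and likewise for $B$. So
$$U=k_0+k_1A+k_2B+k_3AB,$$
with integers satisfying $k_3\ge1$ and $\sum_i|k_i|\le\mathsf L$.

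If $k_2=0$, condition on $A$. Then $U$ increases by at least two when $AB$ changes from $-1$ to $1$, so (6) bounds the error by $v_{\mathsf L}$. The case $k_1=0$ is symmetric.

Otherwise $\mathsf L=3$ and $U=\pm A\pm B+AB$. Up to a common sign, the four values of $(U,AB)$ are $(3,1),(-1,1),(-1,-1),(-1,-1)$. The error is $\frac14[(1+f(1))^2+2(1-f(1))^2]=v_3$. ∎

## Appendix A: Proofs for Section III

### A. Proof of Lemma 1

Allow $\alpha_\ell,\beta_\ell=\pm\infty$ for $\ell\ne J$. These extended forgeries form a compact metrizable space. For continuous $g$, the error $\mathbb E[(g(\mathbf Z_\varphi)-AB)^2]$ is continuous in $\varphi$ by dominated convergence, and it is convex in $g$.

Sion's theorem [15] exchanges infimum and maximum for a continuous convex–concave function on a product of convex sets, one of which is compact. Apply it to continuous functions $g$ and probability measures on extended forgeries. Continuous functions are dense in $L^2$ of the law of the list, so
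$$\inf_g\max_\varphi\mathbb E[(g(\mathbf Z_\varphi)-AB)^2]=\max\operatorname{mmse}(AB\mid\mathbf Z_\varphi),$$
where the last maximum is over random extended forgeries.

It remains to bound this maximum by $V_{\mathsf L}$. Replace every infinite parameter by an independent uniform variable on $[0,D]$. This gives an ordinary random forgery, with list $\mathbf Z'$. Let $\mathbf Z''$ be obtained from the extended list by overwriting its infinite entries with independent uniform variables on $[0,D]$. Then
$$\operatorname{mmse}(AB\mid\mathbf Z_\varphi)\le\operatorname{mmse}(AB\mid\mathbf Z''),\qquad\operatorname{mmse}(AB\mid\mathbf Z')\le V_{\mathsf L}.$$

Keeping $(A,B)$ fixed, we can couple $\mathbf Z'$ and $\mathbf Z''$ to agree except with probability $\mathsf L\,\mathbb E[|A|+|B|]/D$. Truncating $AB$ and the estimators shows that their mmse values differ by an amount tending to zero as $D\to\infty$. ∎

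### B. Proof of Lemma 2

We use McDiarmid's inequality [16]. If $\Phi$ is a function of independent variables, and changing variable $y$ changes it by at most $c_y$, then
$$\mathbb P(|\Phi-\mathbb E\Phi|\ge s)\le2\exp\big(-2s^2/\textstyle\sum_yc_y^2\big).$$

(i) The fraction has mean $K^{-\omega}$. Since $\mathsf H>\mathsf T$, each edge occurs in at most a fraction $1/Q$ of the completions, and these fractions sum to $\omega$. Thus $\sum c_y^2\le\omega/Q$. A deviation of $Q^{-1/4}$ has probability at most $2e^{-2\sqrt Q/\omega}$. A union bound over the $O(Q^{\mathsf T})$ choices proves (i).

(ii) Fix a test, colors $\kappa_1,\kappa_2$, a transcript value $\zeta$, and a constant $\theta>1$. Let $I_\kappa(x)$ indicate that $x$ is $\kappa$-monochromatic. With $x$ uniform on $\prod_i\Omega_i$, put
$$\Phi(\chi)=\mathbb E_x\big[(I_{\kappa_1}(x)-I_{\kappa_2}(x))\,\mathbb 1\{\text{transcript}=\zeta\}\big].$$
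For an edge $y$ on $W$, let $p_y=\mathbb P_x(\hat x_W=y)$. Call $y$ *heavy* if $p_y>\theta Q^{-\mathsf H}$. At most a fraction $1/\theta$ of the edges on each $W$ are heavy. Condition on the colors of all heavy edges.

Suppose that none of the edges $x_W$ of a given $x$ is heavy. Their colors are then independent and uniform. By (2), the transcript at $x$ reads none of these colors. So this $x$ contributes zero to the conditional mean of $\Phi$, and that mean has absolute value at most $\omega/\theta$.

Recoloring a non-heavy edge $y$ changes $\Phi$ by at most
$$c_y=2(Q^{-\mathsf H}+p_y)\le2(1+\theta)Q^{-\mathsf H}.$$
Also $\sum c_y\le4\omega$. McDiarmid's inequality gives $\mathbb P(|\Phi|>2\omega/\theta)\le2e^{-cQ^{\mathsf H}}$, with $c=c(\theta,\omega)>0$.

This survives a union bound over the family, the colors and the transcript values. Since $\theta$ is arbitrary, the maximum of $|\Phi|$ tends to zero in probability. By (i), $\mathbb E_xI_\kappa=(1+o(1))K^{-\omega}$ for all $\kappa$. Dividing by this quantity and summing over $\zeta$ proves (ii). ∎

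### C. Proof of Proposition 2

By Lemma 2(i), the law of $(x,x')$ has density at most $(1+o(1))K^{2\omega}$ with respect to the uniform law. We may therefore take all $x_i,x_i'$ to be independent and uniform. Since $P_0$ is fixed, each $Y_i$ is a function of the tokens of $\mathcal P(i)$.

*Tokens.* Let $i,j$ lie in different coalitions. Suppose that $Y_j$ is parsed with a first token $(\hat x,\hat h)\ne m_j$.

If $\hat x=x_j$, then $\hat h\ne G(\hat x,\cdot)$. Otherwise $\hat x\ne x_k$ for all $k\in\mathcal P(j)$, because the sets $\Omega_k$ are disjoint. Adding a multiple of the polynomial $\prod_{k\in\mathcal P(j)}(y-x_k)(y'-x_k)$ to $G(y,y')$ then preserves the coalition's tokens and shifts $G(\hat x,\hat x)$ arbitrarily. So $G(\hat x,\hat x)$ is uniform given those tokens. In either case, $\hat h\ne G(\hat x,\cdot)$ except with probability $1/q$.

Compatibility with the true token $m_i$ means $\hat h(x_i)=G(\hat x,x_i)$. The variable $x_i$ is independent of $(G,\hat x,\hat h)$, and two distinct polynomials of degree at most $\mathsf T$ agree in at most $\mathsf T$ points. Hence a false token of $j$ is compatible with $m_i$ with probability at most $1/q+\mathsf T/Q$. Exclude this event for all such pairs and both inputs.

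Now let a witness $W$ contain an honest node $i$, whose tokens are parsed correctly. All nodes of $W\setminus\mathcal P(i)$ report true tokens, since they are compatible with $i$. There is at least one such node $j$, because $\mathsf H>\mathsf T$. The nodes of $W\cap\mathcal P(i)$ are compatible with $j$, so their tokens are true as well.

*Points.* Fix $W$ and an honest $i\in W$. We bound the probability that $W$ is a witness with true tokens and $P_W\ne P_0$. As $x_i$ varies, the curves $\Gamma_i$ have different tokens and all pass through $P_0$. By (P2), any point other than $P_0$ lies on at most one of them.

Suppose $W$ has two nodes outside $\mathcal P(i)$. Their curves determine $P_W$ and do not depend on $x_i$. The probability is then at most $1/Q$.

Otherwise $W$ has exactly one node $j$ outside $\mathcal P(i)$. Since $\mathsf H\ge3$, it has another node $k\ne i$ in $\mathcal P(i)$. Fix all variables except $x_i$ and $x_j$. The point $\Gamma_i\cap\Gamma_k$ depends only on $x_i$, and the curve $\Gamma_j$ depends only on $x_j$.

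Form the bipartite graph of pairs $(x_i,x_j)$ for which the event occurs. Among non-isolated vertices, distinct $x_i$ give distinct points, and distinct $x_j$ give curves with distinct tokens. By (P2), the graph has no four-cycle. Its degrees $d_x$ on one side therefore satisfy $\sum_x\binom{d_x}2\le\binom Q2$, so it has at most $2Q^{3/2}$ edges. The probability is at most $2/\sqrt Q$.

A union bound over $W$ and $i$ completes the proof. ∎

### D. Proof of Proposition 3

Fix $\chi'$. For a given attack and given values of $(X,X',G,G',x')$, the variable $\Theta$ is the transcript of a test applied to $x$. The component $e$ consists of everything in $\Theta$ except the symbols $z_W$. We count the tests that can arise in this way.

There are $Q^{O(1)}$ choices of $x'$, the partition and the retained set. Each retained $Y_i$ depends on at most $\mathsf T$ coordinates of $x$, so it is described by a table of at most $Q^{\mathsf T}$ reals. We allow arbitrary tables, which makes the resulting family independent of $\chi$.

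There are $\exp(O(Q^{\mathsf T}\log Q))$ ways to parse all the table entries. The parsing determines $\hat x$, the symbols $z'_W$ and all compatibility relations, for every $x$.

The remaining information at a given $x$ is whether certain curves meet in $\mathcal B$, whether such points coincide, and how they round. These are first-order statements over the reals, of size independent of $q$, in the values $Y_i$ and the offsets $\Lambda u,\Lambda v$. By quantifier elimination [18], they are decided by the signs of $O(1)$ polynomials of degree $O(1)$ in those quantities.

Once the parsing is fixed, the offsets are constants. Over all $x$, we thus have $O(Q^{\mathsf N})$ polynomials of bounded degree in at most $\mathsf NQ^{\mathsf T}$ table entries. Any $s$ polynomials of degree at most $D$ in $k$ real variables, with $s\ge k\ge2$, have at most $(50Ds/k)^k$ sign patterns [17, Theorem 6.2.1]. The total number of tests is therefore
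$$\exp(O(Q^{\mathsf T}\log Q))=\exp(o(Q^{\mathsf H})).$$

Draw $\chi$ and $\chi'$ independently. Apply Lemma 2 to $\chi$ given $\chi'$, and symmetrically to $\chi'$ given $\chi$. With probability $1-o(1)$ both applications succeed. Fix such a pair.

Given $(A,B,R,S,t,t')$, the law of $\Theta$ depends only on $(X,X',\kappa,\kappa')$. By Lemma 2(ii), replacing $\kappa$ by a fixed color changes this law by $o(1)$, and so does then replacing $\kappa'$. The resulting law is the kernel $\Pi(\cdot\mid X,X')$. ∎

## Appendix B: Proof of Proposition 1

(a) Erase $\mathsf E$ nodes and let $\mathsf A$ others send $0$. The remaining nodes lie in a $\mathsf T$-set $\mathcal T$. Even if the decoder is also given $B$ and $\tilde{\mathbf S}$, its error is at least $\eta\operatorname{mmse}(A\mid\tilde A_{\mathcal T})$.

This mmse equals $\frac12\mathbb E[(A-A'')^2]$, where $A''$ is a fresh sample from the posterior. By DP, the laws of $\tilde A_{\mathcal T}$ given $A=a$ have densities $p_a$ with respect to a common measure. Let $\bar p$ be their average over $a$. The density of $(A,A'')$ relative to two independent copies of $A$ is
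$$\int\frac{p_ap_{a'}}{\bar p}\ge\Big(\int\sqrt{p_ap_{a'}}\Big)^2\ge e^{-\epsilon\lceil|a-a'|\rceil}.$$
The first inequality is Cauchy–Schwarz, and the second follows by iterating Definition 1. This gives the bound, and its limit follows by monotone convergence.

(b) Erase $\mathsf E$ nodes and choose two disjoint groups of size $\mathsf H$ among the rest. Nodes outside the groups send $0$. Let $(\tilde{\mathbf R},\mathbf R')$ be an exchangeable pair, independent of $(A,B,\tilde{\mathbf S})$. One group is honest, and each node $i$ of the other sends $(-A+R_i')\tilde B_i$.

Negating $A$ and exchanging $\tilde{\mathbf R}$ with $\mathbf R'$ preserves the joint law. It swaps the received words of the two choices of honest group, and it negates $AB$. The two errors therefore average to $\eta^2+\mathbb E[d(\mathbf Y)^2]\ge\eta^2$.

An all-seeing adversary can take $\mathbf R'$ to be an independent copy of $\tilde{\mathbf R}$. If $\tilde{\mathbf R}$ is symmetric, take $\mathbf R'=-\tilde{\mathbf R}$ instead. Each node of the cheating group then sends $-\tilde C_i$, which is a local attack. ∎
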